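# Exact reduction of strongly monotone symmetric cone complementarity constraints to three-dimensional second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a strongly monotone linear complementarity problem over any symmetric cone is solved exactly, for all right-hand sides at once, by a strongly convex quadratic program whose only constraint is membership in a product of three-dimensional second-order cones. The right-hand side enters the cost through a fixed linear map, and another linear map recovers the solution. These maps have real coefficients, which may be exponentially large. The number of cones is polynomial in the dimension and in the logarithm of the condition number. The result covers the projection onto the positive semidefinite cone, although that cone has no second-order cone lift from order three on.

We also treat, without a size bound, mathematical programs with symmetric cone complementarity constraints that have continuously differentiable data, a compact upper-level set, and a unique, strongly regular lower-level solution for each upper-level point. Every such program is equivalent to one with strongly monotone second-order cone complementarity constraints.

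**Keywords:** Mathematical program with symmetric cone complementarity constraints; second-order cone; strong monotonicity; strong regularity; exact reformulation

**AMS Subject Classification:** 90C33; 90C22; 90C31

## 1 Introduction

Let $K$ be the cone of squares of an $n$-dimensional Euclidean Jordan algebra $J$. We write $K\ni u\perp v\in K$ when $u,v\in K$ and $\langle u,v\rangle=0$. Our subject is the mathematical program with symmetric cone complementarity constraints (MPSCCC)

$$\begin{array}{ll}\min & f(x,y)\\ \text{s.t.} & x\in X,\\ & K\ni H(x,y)\perp G(x,y)\in K,\end{array}\tag{1.1}$$

where $X\subseteq R^l$, $y\in J$, and $f,H,G$ are continuously differentiable.

Yan and Fukushima [18] proposed (1.1) as a common extension of programs with ordinary complementarity constraints and programs with second-order cone complementarity constraints (MPSOCCC). They analyzed a smoothing method under the assumption that $G_y'(x,y)^*H_y'(x,y)$ is positive definite at feasible points. Later work developed separate theories for second-order cones [19] and semidefinite cones [3]. We ask whether, in the well-posed class singled out by this assumption, the passage from second-order cones to symmetric cones adds any new problems.

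The model case is the linear problem

$$K\ni y\perp My+q\in K,\qquad\text{where}\quad \|M\|\le1,\quad \langle y,My\rangle\ge\kappa^{-1}\|y\|^2\ \text{ for all }y.\tag{1.2}$$

It has a unique solution $S_M(q)$ for each $q\in J$. For $M=I$, this is the projection $P_K(-q)$.

Let $\mathcal L=\{(z_0,\bar z)\in R\times R^2:\|\bar z\|\le z_0\}$. Complementarity over $\mathcal L$ can express quadratic equations, since $\mathcal L\ni(z_0,\bar z)\perp(z_0,-\bar z)\in\mathcal L$ means $z_0=\|\bar z\|$. Rewriting (1.2) over copies of $\mathcal L$ is therefore easy if monotonicity and regularity may be lost. The question is whether they can be kept.

Results on convex formulations suggest that they cannot. Fawzi [7] proved that the cone of $3\times3$ positive semidefinite matrices is not a linear image of a linear section of any power $\mathcal L^N$. Averkov [1] and Saunderson [15] extended this obstruction. The positive results that we know are polyhedral. Eaves and Lemke [4] related piecewise linear systems to linear complementarity problems, and Hempel, Goulart and Lygeros [9] represented continuous piecewise affine maps by parametric programs. Hertrich and Loho [10] and Black et al. [2] studied what subtraction adds to linear extended formulations. We know of no earlier exact representation of the $3\times3$ semidefinite projection by a strongly monotone second-order cone problem, of any size.

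We prove that such representations exist. By a *Lorentz program* with $N$ cones we mean the parametric problem

$$\hat S(p)=\operatorname{argmin}\Big\{\tfrac12\langle u,\hat Mu\rangle+\langle p,u\rangle:u\in\mathcal L^N\Big\},\qquad \hat M=\hat M^T,\quad \kappa_0^{-1}I\preceq\hat M\preceq\kappa_0I,\tag{1.3}$$

where $\kappa_0$ is an absolute constant fixed in Section 5. Its optimality condition is the strongly monotone problem $\mathcal L^N\ni u\perp\hat Mu+p\in\mathcal L^N$. Theorem 5.3 gives, for every problem (1.2), a Lorentz program and linear maps $A,\hat B$ with

$$S_M(q)=A\,\hat S(\hat Bq)\quad\text{for all }q\in J.$$

The number $N$ is polynomial in $n$ and $\log\kappa$. Theorem 6.2 treats (1.1) when $X$ is compact and the lower level has a unique, strongly regular solution for each $x\in X$. In that case (1.1) is equivalent to an MPSOCCC that satisfies the assumption of [18] everywhere.

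The proof uses circuits with weak feedback. Their composition and rescaling rules are those of the implicit models of El Ghaoui et al. [5]. We also use standard matrix iterations [11], the ellipsoid method for monotone problems [8, 12], and the equivalence of complementarity problems with absolute value equations [13]. Our treatment of one scale at a time is in the spirit of Vavasis and Ye [17]. The new ingredients are a deflation formula for $P_K$, a procedure that turns approximate circuits into exact ones, and a contractive system of nine cones that squares a number exactly.

Section 2 introduces circuits. Section 3 constructs a circuit for $P_K$, and Section 4 proves an implicit function theorem for circuits. Sections 5 and 6 give the reformulations, and Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and $a_+=\max\{a,0\}$. The symbol $\mathrm{poly}(\cdot)$ denotes a bound by a polynomial with absolute coefficients.

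## 2 Euclidean Jordan algebras and circuits

We use the following facts from [6]. Let $e$ be the identity of $J$ and let $r\le n$ be its rank. Each $x\in J$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ic_i$. The elements $|x|$, $x^{1/2}$ and $x^{-1}$, when defined, arise by applying the scalar function to the eigenvalues, and $P_K(x)=(x+|x|)/2$. The operator $L(x):y\mapsto x\circ y$ is symmetric, with eigenvalues among the numbers $(\lambda_i+\lambda_j)/2$. Also, $K\ni u\perp v\in K$ holds exactly when $u=P_K(u-v)$ and $v=P_K(v-u)$.

On each simple ideal, the inner product is a positive multiple of $\mathrm{Tr}(x\circ y)$. Rescaling the ideals preserves $K$, so we may assume $\langle x,y\rangle=\mathrm{Tr}(x\circ y)$. Then $\|x\|^2=\sum_i\lambda_i^2$ and $\|x\circ y\|\le\|x\|\|y\|$. We fix an orthonormal basis of $J$. Its structure constants have modulus at most one.

Define $h:R^2\to R$ by

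$$h(\tau,a)=\max_{|p|\le1}(2pa-p^2\tau)=\begin{cases}a^2/\tau&\text{if }|a|<\tau,\\ 2|a|-\tau&\text{otherwise.}\end{cases}$$

This function is positively homogeneous and $3$-Lipschitz. We apply it blockwise to vectors in $(R^2)^N$. Let $\gamma\in(0,1/6]$ be an absolute constant, to be specified in Section 5.

**Definition 2.1** *A circuit with $N$ gates is a system*

$$w=h(\xi),\qquad \xi=Bx+Cw,\qquad f(x)=Dx+Ew,\tag{2.1}$$

*with $\|C\|<\gamma$, in which each gate argument $\xi_i=(\tau_i,a_i)$ is of one of two types.*

- *At a modulus gate, the rows of $B$ and $C$ that define $\tau_i$ vanish.*
- *At a square gate, the solution satisfies $|a_i|\le\tau_i/2$ for every input $x$.*

*The circuit has size at most $s$ if it has at most $s$ inputs, outputs and gates, $\|B\|,\|D\|,\|E\|\le2^s$, and $\|C\|\le\gamma-2^{-s}$.*

The map $w\mapsto h(Bx+Cw)$ is $\frac12$-Lipschitz, so (2.1) has a unique solution. The output $f$ is positively homogeneous and $2^{2s+3}$-Lipschitz. Linear maps are circuits without gates.

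**Lemma 2.1** *(a) Consider $T$ steps, each of which applies a circuit of size at most $s$ to some of at most $s$ inputs and to outputs of earlier steps. The results are computed by one circuit of size $\mathrm{poly}(s,T)$.*

*(b) Let $f(x,y)$ have size at most $s$ and take values in the space of $y$. If $0<\eta\le2^{-3s-2}$, then the unique solution $y$ of $y=\eta f(x,y)$ is computed from $x$ by a circuit of size at most $s+1$.*

**Proof:** (a) Eliminate the intermediate outputs by substitution. This gives (2.1) with $C=C'+C''$, where $C'$ is block diagonal with $\|C'\|\le\gamma-2^{-s}$, and $C''$ is strictly block lower triangular. All matrices have norm at most $2^{\mathrm{poly}(s,T)}$.

Multiply the gate values and arguments of step $k$ by $\theta^k$, where $0<\theta<1$. By homogeneity, this preserves the equations and the gate types. It leaves $C'$ unchanged and multiplies block $(k,k')$ of $C''$ by $\theta^{k-k'}$. A choice $\theta=2^{-\mathrm{poly}(s,T)}$ gives $\|C''\|\le2^{-s-1}$.

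(b) The map $\eta f(x,\cdot)$ is a contraction. Write $B=(B_x,B_y)$ and $D=(D_x,D_y)$, and put $Z=\eta(I-\eta D_y)^{-1}$. Then $\|Z\|\le2\eta$ and $y=Z(D_xx+Ew)$. Substitution changes $B_x$ by $B_yZD_x$ and $C$ by $B_yZE$. Both changes have norm at most $2^{-s-1}$. The gate arguments are those of $f$ at $(x,y)$, so the types are preserved. $\square$

Modulus gates give absolute values, maxima and minima. They also give the clipping map $a\mapsto(|a+\tau|-|a-\tau|)/2$ onto $[-\tau,\tau]$, for $\tau\ge0$.

Since circuits are homogeneous, we do arithmetic relative to a scale $t\ge0$. We say that a quantity $a$ is available *at scale $t$* if $t$ and $ta$ are available.

An *arithmetic program* is a list of instructions of three kinds:

1. a constant, sum, product or absolute value;
2. the inverse of a matrix, which includes division;
3. the square root of a positive number or of an element of $\operatorname{int}K$.

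It has *order $s$* on a set $U$ of inputs if its length and all dimensions are at most $s$ and, for inputs in $U$, all numbers that occur have modulus at most $2^s$ and all numbers and eigenvalues under square roots are at least $2^{-s}$.

**Lemma 2.2** *(a) For each $s$ there are a number $\eta=2^{-\mathrm{poly}(s)}\le1/2$ and a circuit of size $\mathrm{poly}(s)$ with the following property. Let $Q$ be a homogeneous quadratic map in dimension at most $s$, with coefficients bounded by $2^s$, and let $\|b\|\le\eta$. Then $Q$ is $\frac12$-Lipschitz on the ball $\|d\|\le2\eta$, and the circuit maps $(t,tQ,tb)$ to $td$ for all $t\ge0$, where $d$ is the unique solution in that ball of*

$$d=b+Q(d).\tag{2.2}$$

*(b) If an arithmetic program of order $s$ computes $\varphi$ on $U$, then some circuit of size $\mathrm{poly}(s)$ maps $(t,ta)$ to $t\varphi(a)$ for all $t\ge0$ and $a\in U$.*

**Proof:** We first prove (b) for instructions of the first kind. Only products need attention. Let $\rho=2^{s+1}$, and let $\tilde a$ be $a$ clipped to $[-\rho|t|,\rho|t|]$. The map $(t,a)\mapsto2\rho\,h(2\rho|t|,\tilde a)$ uses a valid square gate. It sends $(t,tc)$ to $tc^2$ when $t\ge0$ and $|c|\le\rho$. Products follow by polarization.

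We next prove (a). By the case just treated, some circuit $g$ of size $s'=\mathrm{poly}(s)$ satisfies

$$g(t,tQ,tb',ty)=tQ(b'+y)\qquad\text{for }\|b'\|\le1,\ \|y\|\le1.$$

Choose $\eta\le2^{-3s'-2}$ so small that the Lipschitz assertion holds. Banach's theorem gives the solution $d$ of (2.2). Write $b=\eta b'$ and $d=\eta(b'+y)$. Then $\|y\|\le1$ and $y=\eta Q(b'+y)$. Thus $Y=ty$ is the unique solution of $Y=\eta g(t,tQ,tb',Y)$, and Lemma 2.1 applies.

To invert a matrix $V$ with $\|V\|,\|V^{-1}\|\le2^{s'}$, use the iteration

$$Z_0=2^{-2s'}V^T,\qquad Z_{k+1}=(2I-Z_kV)Z_k.$$

The residuals $\Delta_k=I-Z_kV$ satisfy $\|\Delta_0\|\le1-2^{-4s'}$ and $\Delta_{k+1}=\Delta_k^2$. The pair $(\Delta,Y)=(\Delta_k,V^{-1}-Z_k)$ solves

$$(\Delta,Y)=(\Delta_k,\Delta_kZ_k)+(0,\Delta Y).$$

After polynomially many iterations, it is the small solution of a system covered by (a). This gives $V^{-1}$ exactly.

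To compute $x^{1/2}$, start from a sufficiently large multiple $y_0$ of $e$ and iterate

$$y_{k+1}=\tfrac12\big(y_k+x\circ y_k^{-1}\big),\qquad y_k^{-1}=L(y_k)^{-1}e.$$

This is Heron's method on each eigenvalue. Hence $y_k-x^{1/2}\in K$, and the error at least halves in each step. The correction $d=x^{1/2}-y_k$ satisfies

$$d=L(2y_k)^{-1}(x-y_k^2)-L(2y_k)^{-1}d^2.$$

The quadratic coefficients are bounded by $2^{\mathrm{poly}(s)}$, independently of $k$. So (a) applies after $\mathrm{poly}(s)$ steps. Scalars are the case $J=R$. Lemma 2.1(a) now completes the proof of (b). $\square$

We record two consequences.

First, the Euclidean norm has a circuit of polynomial size. Take the scale $t=\|z\|_1$, and apply Lemma 2.2(b) to $a\mapsto(\sum_ia_i^2)^{1/2}$ on $\{\|a\|_1=1\}$.

Second, suppose that a weight $\omega\in[0,1]$ is available at scale $t$, and that a circuit returns $t\varphi$ with $|\varphi|\le2^s$ whenever $\omega>0$. Then we can compute $t\omega\varphi$, interpreted as zero when $\omega=0$. To do so, clip the returned value to $[-2^st,2^st]$ and multiply by $\omega$ at scale $t$. We call this *guarded evaluation*.

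## 3 The projection onto a symmetric cone

The nonzero eigenvalues of an element can have arbitrarily different magnitudes. A fixed number of Newton iterations therefore cannot prepare an exact computation of $|z|$ for all $z$. We remove the eigenvalues in order of magnitude instead.

**Theorem 3.1** *The projection $P_K$ is computed by a circuit of size $\mathrm{poly}(n)$.*

**Proof:** Let $z\ne0$ and $t=\|z\|$. The element $x=z/t=\sum_i\lambda_ic_i$ is available at scale $t$, and $\sum_i\lambda_i^2=1$. Put

$$\nu=\frac1{r(r+2)},\qquad \theta=\frac12\Big(\frac\nu2\Big)^r,\qquad b_k=x^2-k\nu e,\quad k=1,\dots,r+1.$$

Newton's identities compute $\mathrm{Det}(b_k)$ from the traces of the powers of $b_k$, by a program of order $\mathrm{poly}(n)$.

The $r+1$ open intervals with centers $k\nu$ and radius $\nu/2$ are disjoint. One of them contains no $\lambda_i^2$, so $|\mathrm{Det}(b_k)|\ge2\theta$ for some $k$. Hence the weights

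$$\omega_k=\frac{(|\mathrm{Det}(b_k)|-\theta)_+}{\sum_j(|\mathrm{Det}(b_j)|-\theta)_+}$$

have denominator at least $\theta$. They too are computed by a program of order $\mathrm{poly}(n)$.

Suppose $\omega_k>0$. All eigenvalues of $b_k$ have modulus at most one, so they all have modulus at least $\theta$. Therefore the formulas

$$p_k:=\sum_{\lambda_i^2>k\nu}c_i=\tfrac12\Big(e+b_k\circ\big((b_k^2)^{1/2}\big)^{-1}\Big),\qquad |x|\circ p_k=(x^2\circ p_k+e-p_k)^{1/2}-(e-p_k)$$

are programs of order $\mathrm{poly}(n)$. Guarded evaluation gives circuits of size $\mathrm{poly}(n)$ for

$$\alpha(z)=\sum_k\omega_k\,|z|\circ p_k,\qquad \beta(z)=z-\sum_k\omega_k\,z\circ p_k.$$

By homogeneity, both circuits vanish at $z=0$.

We have $\sum_k\omega_kp_k=\sum_i\pi_ic_i$ with $0\le\pi_i\le1$. Consequently

$$|z|=\alpha(z)+|\beta(z)|.$$

The largest $\lambda_i^2$ is at least $1/r>(r+1)\nu$, so its coefficient $\pi_i$ equals one. Thus $\beta(z)$ has fewer nonzero eigenvalues than $z$. It follows that the iterate $\beta^r(z)$ is zero, and

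$$|z|=\sum_{k=0}^{r-1}\alpha(\beta^k(z)).$$

Lemma 2.1(a) completes the proof. $\square$

## 4 Exact computation of implicit functions

Theorem 3.1 does not yet give a circuit for $S_M$. The usual fixed-point equation for (1.2) is a contraction, but substituting the circuit for $P_K$ into it need not give a small feedback matrix $C$. This section removes that difficulty.

Let $F(q,y)$, with $q\in R^d$ and $y\in R^m$, be a circuit (2.1) of size at most $s$. We make the following assumption.

**Assumption 1.** For each $q$ in a set $\mathcal D\subseteq R^d$, there is a point $y^*=y^*(q)$ with $F(q,y^*)=0$ and

$$\|y-y^*\|\le2^s\|F(q,y)\|\quad\text{for all }y\in R^m.$$

We speak of the *monotone case* if, in addition, $F$ takes values in $R^m$ and

$$\langle F(q,y)-F(q,y'),y-y'\rangle\ge2^{-s}\|y-y'\|^2\quad\text{for all }q\in\mathcal D\text{ and }y,y'\in R^m.$$

Append one modulus gate for each coordinate of $q$, with that coordinate as its argument. Let $N$ be the resulting number of gates. For an arbitrary $v=(y,w)\in R^m\times R^N$, set

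$$\xi(v)=B(q,y)+Cw,\qquad \Gamma(v)=\big(w-h(\xi(v)),\ D(q,y)+Ew\big).$$

Let $w(y)$ be the gate values of the circuit at $(q,y)$, and put $v^*=(y^*,w(y^*))$.

The contraction property gives $\|w-w(y)\|\le2\|\Gamma(v)\|$. Hence $\|F(q,y)\|\le(1+2\|E\|)\|\Gamma(v)\|$, and Assumption 1 yields

$$\|v-v^*\|\le\Lambda\|\Gamma(v)\|\quad\text{for all }v,\tag{4.1}$$

with $\Lambda=2^{O(s)}$. Enlarge $\Lambda$ so that it also bounds $2^s$, $m+N+1$, and the Lipschitz constants of $F$, $\xi$, $\Gamma$ and $w(\cdot)$ in all their arguments, including $q$.

**Lemma 4.1** *There is a circuit $\mathcal R$ such that $\|\mathcal R(q,y)-y^*\|\le\frac12\|y-y^*\|$ for all $q\in\mathcal D$ and all $y$. In the monotone case, it has size $\mathrm{poly}(s)$.*

**Proof:** Use the scale $t=\Lambda\|F(q,y)\|$, so that

$$\|y-y^*\|\le t\le\Lambda^2\|y-y^*\|.$$

If $t=0$, all scaled quantities below vanish and the circuit returns $y=y^*$.

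Let $t>0$ and $\tilde F(c)=F(q,y+tc)/t$. This map is $\Lambda$-Lipschitz. Its zero $c^*$ satisfies $\|c^*\|\le1$ and $\|c-c^*\|\le\Lambda\|\tilde F(c)\|$. If $c$ is available at scale $t$, so is $\tilde F(c)$.

Put $\theta=1/(4\Lambda^3)$. Suppose that we can compute points $c_0,\dots,c_T$, at least one of which satisfies $\|\tilde F(c_k)\|\le\theta$. Let $c$ be their weighted average with weights $(2\theta-\|\tilde F(c_k)\|)_+$. These weights sum to at least $\theta$, and $\|c-c^*\|\le2\theta\Lambda=1/(2\Lambda^2)$. So $\mathcal R(q,y)=y+tc$ has the required property.

In general, we can take a fixed $(\theta/\Lambda)$-net of the unit ball as the points $c_k$.

In the monotone case, we use an ellipsoid method without branching. We may assume $m\ge2$, by adding a trivial equation if necessary. Set $\rho=\theta/\Lambda^3$, $c_0=0$ and $U_0=2I$, and iterate

$$g_k=\tilde F(c_k),\qquad p_k=\frac{U_k^Tg_k}{\max\{\|U_k^Tg_k\|,\rho\theta\}},\qquad c_{k+1}=c_k-\frac{U_kp_k}{m+1},$$

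$$U_{k+1}=U_k\Big(\frac m{\sqrt{m^2-1}}(I-p_kp_k^T)+\frac m{m+1}p_kp_k^T\Big).$$

Since $\|p_k\|\le1$, we always have $\|U_k\|\le2^{k+1}$. Thus $T$ iterations form a circuit of size $\mathrm{poly}(s,T)$.

Let $\mathcal E_k=\{c_k+U_kz:\|z\|\le1\}$. When $\|p_k\|=1$, the update is the usual central cut [8, Section 3.1]. In that event $\mathcal E_{k+1}$ contains $\{c\in\mathcal E_k:\langle g_k,c-c_k\rangle\le0\}$, and $\mathrm{vol}\,\mathcal E_{k+1}\le\exp(-1/(2m+2))\,\mathrm{vol}\,\mathcal E_k$.

Suppose $\|g_k\|>\theta$ for all $k\le T$. The ball with center $c^*$ and radius $\rho$ lies in $\mathcal E_0$. If it lies in $\mathcal E_k$, then $\|U_k^Tg_k\|\ge\rho\|g_k\|\ge\rho\theta$, so $\|p_k\|=1$. Moreover,

$$\langle g_k,c_k-c^*\rangle\ge\Lambda^{-1}\|c_k-c^*\|^2\ge\Lambda^{-3}\|g_k\|^2\ge\rho\|g_k\|,$$

so the ball also lies in $\mathcal E_{k+1}$. Comparison of volumes gives $T\le m(2m+2)\log(2/\rho)$. Any larger $T$ therefore suffices. $\square$

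To pass from approximation to equality, we order the gates by the magnitudes of their arguments. Put $\sigma_i(v)=\|\xi_i(v)\|_\infty$. Let $\ell_1(v)\ge\dots\ge\ell_N(v)$ be these numbers in decreasing order, and set $\ell_{N+1}=0$. Each $\ell_j$ is $\Lambda$-Lipschitz and is computed by $O(N^2)$ maxima and minima. Write $\ell_j^*=\ell_j(v^*)$.

**Lemma 4.2** *There is a constant $\Theta$ with $\Lambda^3\le\Theta\le2^{\mathrm{poly}(s)}$ for which the following holds. For each $j=1,\dots,N$, some circuit maps $(q,v)$ to a point $v^+$ such that, for $q\in\mathcal D$,*

$$\|v-v^*\|\le\Theta\ell_j^*\quad\Longrightarrow\quad\|v^+-v^*\|\le\Theta\ell_{j+1}^*.$$

*Its size is polynomial in $s$ and the size of $\mathcal R$.*

**Proof:** We will choose $\varepsilon=2^{-\mathrm{poly}(s)}\le1/(8\Lambda)$, depending only on $s$, and then choose $\Theta$.

Apply $\mathcal R$ a total of $O(\log(\Lambda\Theta/\varepsilon))$ times, and then replace $w$ by $w(y)$. This gives a new point, again called $v$, with $\|v-v^*\|\le\varepsilon^2\ell_j^*/2$. Put $t=\ell_j(v)$. Then $t\ge\ell_j^*/2$, so

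$$\|v-v^*\|\le\varepsilon^2t.\tag{4.2}$$

We will define $v^+$ by adding to $v$ the output of a circuit, clipped coordinatewise to $[-t,t]$. If $t=0$, then $v^+=v^*$. Assume from now on that $t>0$.

*Case 1: $\ell_{j+1}(v)\ge\varepsilon t$.* By (4.2), $\ell_{j+1}^*\ge\varepsilon t/2$. Whatever the correction circuit returns, we have

$$\|v^+-v^*\|\le\Lambda t\le(2\Lambda/\varepsilon)\,\ell_{j+1}^*.\tag{4.3}$$

So the correction needs to work properly only in the remaining case.

*Case 2: $\ell_{j+1}(v)<\varepsilon t$.* Write $\sigma_i=\sigma_i(v)$ and $\xi_i(v)=(\tau_i,a_i)$. Exactly $j$ gates are *large*, meaning $\sigma_i\ge t$. The others are *small*, with $\sigma_i<\varepsilon t$. By (4.2), the large gates are still the $j$ largest at $v^*$. Hence every small gate satisfies $\sigma_i(v^*)\le\ell_{j+1}^*$. At both $v$ and $v^*$ the gate equations hold, so each gate value is at most twice the corresponding $\sigma_i$.

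For an increment $\delta=(\delta^y,\delta^w)$, write

$$\xi_i(v+t\delta)=(\tau_i+t\hat\tau_i,\ a_i+t\hat a_i).$$

The quantities $\hat\tau_i$ and $\hat a_i$ are fixed linear functions of $\delta$. Define a quadratic map $P(\delta)$ with the following components.

- For a large modulus gate, take
$$\delta_i^w-2\frac{a_i}{\sigma_i}\hat a_i.$$
- For a large square gate, where $\sigma_i=\tau_i$ and $\tau_iw_i=a_i^2$, take
$$\frac{(\tau_i+t\hat\tau_i)(w_i+t\delta_i^w)-(a_i+t\hat a_i)^2}{t\tau_i}=\delta_i^w+\frac{a_i^2}{\sigma_i^2}\hat\tau_i-2\frac{a_i}{\sigma_i}\hat a_i+\frac t{\sigma_i}\big(\hat\tau_i\delta_i^w-\hat a_i^2\big).$$
- For a small gate, take $\xi_i(v+t\delta)/t$ and $w_i/t+\delta_i^w$.
- Finally, take the second block of $\Gamma(v+t\delta)/t$.

Write $P(\delta)=b+W\delta+Q(\delta)$, with $Q$ homogeneous quadratic. Let $\delta^*=(v^*-v)/t$, so $\|\delta^*\|\le\varepsilon^2$. At $\delta^*$, only the components of small gates can be nonzero. There is therefore a constant $\Lambda_1=2^{O(s)}$, independent of $\varepsilon$ and at least $8\Lambda$, such that

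$$\|W\|\le\Lambda_1,\qquad\|Q(\delta)\|\le\Lambda_1\|\delta\|^2,\qquad\|b\|\le\Lambda_1\varepsilon,\qquad\|P(\delta^*)\|\le\Lambda_1\ell_{j+1}^*/t.\tag{4.4}$$

We show that $W$ is uniformly injective. Let $\|\delta\|\le1/(8\Lambda)$. Each gate argument then moves by at most $t/8$.

At a large modulus gate, the sign of $a_i$ is unchanged. The corresponding component of $\Gamma(v+t\delta)$ is thus $t$ times that of $P(\delta)$. At a large square gate, the argument remains in the region where $h=a^2/\tau$, and the factor is $t\tau_i/(\tau_i+t\hat\tau_i)\le8t/7$. At a small gate, we use $|w_i-h(\xi_i)|\le|w_i|+3\|\xi_i\|$.

Altogether, $\|\Gamma(v+t\delta)\|\le4t\|P(\delta)\|$. By (4.1),

$$\|\delta-\delta^*\|\le\Lambda_1\|P(\delta)\|.$$

Apply this with $\|\delta\|=\rho:=1/(4\Lambda_1^2)$, and require $\varepsilon^2+\Lambda_1^2\varepsilon\le\rho/4$. Then (4.4) gives

$$\Lambda_1\|W\delta\|\ge\rho-\varepsilon^2-\Lambda_1^2\varepsilon-\Lambda_1^2\rho^2\ge\rho/2.$$

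Hence $W$ is injective, and $W^\dagger=(W^TW)^{-1}W^T$ has norm at most $2\Lambda_1$.

Consider the equation

$$\delta=-W^\dagger b-W^\dagger Q(\delta).\tag{4.5}$$

Its quadratic coefficients are bounded by $2^{O(s)}$, independently of $\varepsilon$. Let $\eta$ be the corresponding number from Lemma 2.2(a), and require also $2\Lambda_1^2\varepsilon\le\eta$. Then (4.5) has a solution $\hat\delta$ in the ball of radius $2\eta$, and $\delta^*$ lies in the same ball. Since

$$\delta^*=-W^\dagger b-W^\dagger Q(\delta^*)+W^\dagger P(\delta^*),$$

and $W^\dagger Q$ is $\frac12$-Lipschitz on that ball, we obtain

$$\|v+t\hat\delta-v^*\|\le2t\|W^\dagger P(\delta^*)\|\le4\Lambda_1^2\,\ell_{j+1}^*.\tag{4.6}$$

It remains to compute $t\hat\delta$ by a circuit. In Case 2, the indicator $\chi_i$ of a large gate satisfies

$$t\chi_i=(2\min\{\sigma_i,t\}-t)_+.$$

For a large gate, the numbers $t/\sigma_i$ and $a_i/\sigma_i$ lie in $[-1,1]$ and are available at scale $\sigma_i$. Multiplication at that scale gives $ta_i/\sigma_i$ and $t^2/\sigma_i$. Thus both ratios are also available at scale $t$.

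List both the large and the small components for every gate, multiplied by $\chi_i$ and $1-\chi_i$, respectively. This only adds zero components to $P$. Guarded evaluation gives $b$, $W$ and $Q$ at scale $t$. Lemma 2.2 then gives $W^\dagger$ and $\hat\delta$ at scale $t$, with size $\mathrm{poly}(s)$. Clipping leaves $t\hat\delta$ unchanged because $2\eta\le1$.

By (4.3) and (4.6), we can take $\Theta=\max\{\Lambda^3,2\Lambda/\varepsilon,4\Lambda_1^2\}$. $\square$

**Theorem 4.3** *Under Assumption 1, some circuit computes $y^*(q)$ for all $q\in\mathcal D$. In the monotone case, it has size $\mathrm{poly}(s)$.*

**Proof:** The appended gates ensure $\ell_1^*\ge\|q\|_\infty$. By (4.1), the point $v=0$ satisfies

$$\|v-v^*\|\le\Lambda\|\Gamma(0)\|\le\Lambda^2\|q\|\le\Theta\ell_1^*.$$

Apply the circuits of Lemma 4.2 for $j=1,\dots,N$. The final error is at most $\Theta\ell_{N+1}^*=0$. The size bound follows from Lemmas 2.1 and 4.1. $\square$

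## 5 Reformulation over second-order cones

On $R^3$, let $|z|=P_{\mathcal L}(z)+P_{\mathcal L}(-z)=2P_{\mathcal L}(z)-z$. This map is even, positively homogeneous and nonexpansive. We apply it blockwise on $(R^3)^N$.

Write $\pi(z_0;\bar z)\in R^2$ for the last two coordinates of $|(z_0,\bar z)|$. The spectral decomposition shows that, for $z_0\ge0$, this is the projection of $\bar z$ onto the disc of radius $z_0$ centered at zero.

A *Lorentz system* is an equation $\omega=|Bx+C\omega|$ with $\|C\|<1$, together with an output that is linear in $(x,\omega)$. The equation has a unique solution.

**Lemma 5.1** *There is a Lorentz system with nine cones and input $(\tau,a)$ whose output is $h(\tau,a)$ whenever $|a|\le\tau/2$.*

**Proof:** Consider the following equations for $\varphi,\zeta_0,\dots,\zeta_6,\psi\in R^2$:

$$\begin{aligned}
\varphi&=\pi\big(\tau;\ (\tau+\zeta_{6,1},\,a)\big),\\
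\zeta_0&=2\pi(\varphi_1;\varphi)-(\tau,0),\\
\zeta_{k+1}&=\pi\big(\tau;\ \tfrac16(3\tau+5\zeta_{k,1},\,4\zeta_{k,2})\big),\qquad k=0,\dots,5,\\
\psi&=\pi(\zeta_{6,1};\zeta_6).
\end{aligned}\tag{5.1}$$

The output is $4^6(\tau-\psi_1)$. Each occurrence of $\pi$ uses one cone.

The first eight cones form a cycle. The argument of each depends only on $(\tau,a)$ and on the value of its predecessor. The eight connecting linear maps have norms $1$, $\sqrt2$, $5/3$, and five times $5/6$. Their product is

$$2\sqrt2\,(5/6)^6<0.95.$$

By homogeneity, we can rescale the eight cone variables so that each norm equals the geometric mean of the eight. The resulting cyclic block matrix has norm less than one. Scaling the ninth variable by a small factor keeps the total norm below one. Hence (5.1) is a Lorentz system, and it suffices to exhibit a solution.

The case $\tau=a=0$ is trivial, so normalize $\tau=1$. Define the unit vectors

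$$Z(g)=\Big(\frac{1-g^2}{1+g^2},\frac{2g}{1+g^2}\Big).$$

Put $b=a/64$, $c=\sqrt{1-b^2}$ and $g=b/(1+c)$. Then $Z(g)=(c,b)$ and $|64g|\le1/2$. We claim that a solution is

$$\varphi=\frac{(1,64g)}{\|(1,64g)\|},\qquad\zeta_k=Z(2^{6-k}g),\qquad\psi=c\,(c,b).$$

The first equation holds because $(1+c,a)=(1+c)(1,64g)$ has norm at least one. The second holds because $\pi(\varphi_1;\varphi)=\varphi_1\varphi$.

For the next six equations, let $(c',s')=Z(g')$ with $|g'|\le1/2$. Direct calculation gives

$$(3+5c',\,4s')=(5+3c')\,Z(g'/2).$$

Since $c'\ge3/5$, the factor $5+3c'$ exceeds $6$. The projection therefore returns $Z(g'/2)$.

The last equation holds because $\zeta_6=(c,b)$ is a unit vector. The output is $4^6(1-c^2)=a^2$. $\square$

A modulus gate needs only one cone, since $|(2a,0,0)|=(2|a|,0,0)$. Choose absolute constants $\gamma_0\in(0,1)$ and $k_0\ge1$ such that, in the Lorentz systems for both gate types, the feedback matrix has norm at most $\gamma_0$ and the other three matrices have norm at most $k_0$. We now fix

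$$\gamma=\min\Big\{\frac16,\frac{1-\gamma_0}{4k_0^2}\Big\},\qquad\gamma_1=\frac{1+\gamma_0}2,\qquad\kappa_0=\frac{1+\gamma_1}{1-\gamma_1}.$$

Lemma 5.1 does not use circuits, so this choice is not circular.

**Proposition 5.2** *If $f$ is computed by a circuit of size at most $s$, then $f(x)=A\hat S(\hat Bx)$ for all $x$, where $\hat S$ is the solution map of a Lorentz program with at most $20s$ cones and $\|A\|,\|\hat B\|\le2^{O(s)}$.*

**Proof:** Place the Lorentz systems of the gates side by side. Their matrices $B_0,C_0,D_0,E_0$ are block diagonal. For the gate arguments $\xi$ in (2.1), there is an $\omega$ with

$$\omega=|B_0\xi+C_0\omega|,\qquad w=D_0\xi+E_0\omega.$$

Since $\|CD_0\|\le1/2$, we can solve for

$$\xi=(I-CD_0)^{-1}(Bx+CE_0\omega).$$

Thus $z=B_0\xi+C_0\omega$ satisfies

$$z=B_1x+C_1|z|,\qquad C_1=C_0+B_0(I-CD_0)^{-1}CE_0,\tag{5.2}$$

for a matrix $B_1$ of norm $2^{O(s)}$. Moreover, $\|C_1\|\le\gamma_0+2\gamma k_0^2\le\gamma_1$.

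For each input coordinate, append an uncoupled cone with argument $(x_i,0,0)$. Now (5.2) has at most $10s$ cones, and $f(x)$ is linear in $(z,|z|)$.

We next make the feedback matrix symmetric. Let $C_s$ and $C_a$ be the symmetric and skew-symmetric parts of $C_1$, and put

$$\tilde C=\begin{pmatrix}C_s&C_a\\-C_a&-C_s\end{pmatrix},\qquad\tilde B=\begin{pmatrix}B_1\\-B_1\end{pmatrix},\qquad\tilde z=\begin{pmatrix}z\\-z\end{pmatrix}.$$

The matrix $\tilde C$ is symmetric. It maps $(\omega,\omega)$ to $(C_1\omega,-C_1\omega)$ and $(\omega,-\omega)$ to $(C_1^T\omega,C_1^T\omega)$. Hence $\|\tilde C\|=\|C_1\|$. Since $|-z|=|z|$, equation (5.2) gives

$$\tilde z=\tilde Bx+\tilde C|\tilde z|.$$

Let $u$ and $v$ be the projections of $\tilde z$ and $-\tilde z$ onto the product of cones. They are complementary, and $u-v=\tilde Bx+\tilde C(u+v)$. Equivalently,

$$v=\hat Mu+\hat Bx,\qquad\hat M=(I+\tilde C)^{-1}(I-\tilde C),\qquad\hat B=-(I+\tilde C)^{-1}\tilde B.$$

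The matrix $\hat M$ is symmetric, with eigenvalues in $[\kappa_0^{-1},\kappa_0]$. Therefore $u=\hat S(\hat Bx)$. The difference and the sum of the two halves of $u$ are $z$ and $|z|$, so $f(x)$ is linear in $u$. All the substitutions used have norm $2^{O(s)}$. $\square$

We can now prove the main result.

**Theorem 5.3** *Let $K$ be a symmetric cone of dimension $n$, and let $M$ and $\kappa$ be as in (1.2). There are a Lorentz program with $N$ cones and linear maps $A,\hat B$ such that*

$$S_M(q)=A\,\hat S(\hat Bq)\quad\text{for all }q\in J,$$

*with $N\le\mathrm{poly}(n,\log\kappa)$ and $\|A\|,\|\hat B\|\le2^{\mathrm{poly}(n,\log\kappa)}$.*

**Proof:** The point $S_M(q)$ is the zero of

$$F(q,y)=y-P_K\big(y-\kappa^{-1}(My+q)\big).$$

By Theorem 3.1, $F$ has a circuit of size $\mathrm{poly}(n)$. The assumptions on $M$ give $\|I-\kappa^{-1}M\|^2\le1-\kappa^{-2}$. Since $P_K$ is nonexpansive, $F(q,\cdot)$ is strongly monotone with modulus $1/(2\kappa^2)$.

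Thus the monotone case of Assumption 1 holds with $\mathcal D=J$ and $s=\mathrm{poly}(n,\log\kappa)$. Apply Theorem 4.3 and Proposition 5.2. $\square$

Theorem 5.3 applies directly to (1.1) when $H$ and $G$ are affine and $(G_y')^*H_y'$ is positive definite. Then $H_y'$ is invertible, and in the variable $u=H(x,y)$ the lower level is (1.2), with $M$ a positive multiple of $G_y'(H_y')^{-1}$ and $q$ affine in $x$. So the lower level can be replaced by a Lorentz program of size $\mathrm{poly}(n,\log\kappa)$, with no assumption on $X$.

Half-lines cannot replace $\mathcal L$ in the theorem, because the resulting solution maps are piecewise linear and $P_{\mathcal L}$ is not. The next proposition records two further limits. The first explains why there is no conflict with [7]. The second shows that Lorentz programs do not represent all Lipschitz semialgebraic maps.

**Proposition 5.4** *(a) If $J$ has a simple ideal of rank at least three, then Theorem 5.3 cannot hold with $A=\hat B^*$, for any $N$.*

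*(b) The function $t^{3/2}$ on $[0,1]$ is not of the form $A\hat S(p+tp')$.*

**Proof:** (a) Suppose $S_M(q)=\hat B^*\hat S(\hat Bq)$ for all $q$, and write $u=\hat S(\hat Bq)$. If $\hat Bq\in\mathcal L^N$, then $u=0$. Hence $S_M(q)=0$, which means $q\in K$. Conversely, if $q\in K$, then

$$0=\langle q,S_M(q)\rangle=\langle\hat Bq,u\rangle=-\langle u,\hat Mu\rangle.$$

So $u=0$ and $\hat Bq\in\mathcal L^N$.

Thus $K=\hat B^{-1}(\mathcal L^N)$, and $\hat B$ is injective because $K$ is pointed. By the classification of simple algebras [6], the real $3\times3$ semidefinite cone is a linear section of $K$. It is then linearly isomorphic to a linear section of $\mathcal L^N$, contrary to [7, Theorem 1].

(b) Let $\Pi$ be the projection onto $\mathcal L^N$. It is strongly semismooth [16], so $\Pi(z+k)=\Pi(z)+\Pi'(z;k)+O(\|k\|^2)$ at each fixed $z$.

The point $u(t)=\hat S(p+tp')$ is the fixed point of the contraction $u\mapsto\Pi(u-\kappa_0^{-1}(\hat Mu+p+tp'))$. Let $z$ be the argument of $\Pi$ at $t=0$ and $u=u(0)$. Let $u'$ be the fixed point of the contraction $u'\mapsto\Pi'(z;u'-\kappa_0^{-1}(\hat Mu'+p'))$. Then $u(0)+tu'$ satisfies the equation for $u(t)$ up to $O(t^2)$. Hence $u(t)=u(0)+tu'+O(t^2)$ as $t\downarrow0$, which excludes $t^{3/2}$. $\square$

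## 6 Programs with nonlinear constraints

Let $(\bar x,\bar y)$ satisfy the complementarity constraint in (1.1). Put $\bar H=H_y'(\bar x,\bar y)$ and $\bar G=G_y'(\bar x,\bar y)$, and define

$$\Delta(x,y)=\big(H(x,y)-\bar Hy,\ G(x,y)-\bar Gy\big),\qquad\bar p=\Delta(\bar x,\bar y).$$

Following Robinson [14], we call $\bar y$ *strongly regular* if the problem

$$K\ni\bar Hy+p_1\perp\bar Gy+p_2\in K\tag{6.1}$$

has, for each $p$ near $\bar p$, exactly one solution $\bar S(p)$ in a fixed neighborhood of $\bar y$, and $\bar S$ is Lipschitz. Positive definiteness of $\bar G^*\bar H$ implies this property, by the change of variable after Theorem 5.3.

**Lemma 6.1** *Let $H$ and $G$ be polynomial, let $X$ be compact, and let $Y\subseteq J$ be a compact box. Suppose that, for each $x\in X$, the complementarity constraint has exactly one solution $y(x)$ in $Y$, and that this solution is strongly regular. Then there are a Lorentz program, linear maps $A,\hat B$ and a vector $\hat b$ such that $y(x)=A\hat S(\hat Bx+\hat b)$ for all $x\in X$.*

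**Proof:** Put $\varrho(x,y)=H(x,y)-P_K(H(x,y)-G(x,y))$. We claim that, for some constant $c$,

$$\|y-y(x)\|\le c\,\|\varrho(x,y)\|\quad\text{on }X\times Y.\tag{6.2}$$

Otherwise, there is a sequence $(x_k,y_k)\to(\bar x,\bar y)$ in $X\times Y$ with $y_k\ne y(x_k)$, along which $\varrho_k=\varrho(x_k,y_k)$ is $o(\|y_k-y(x_k)\|)$. Then $\varrho_k\to0$, so $\bar y=y(\bar x)$. Compactness of $Y$ and uniqueness also give $y(x_k)\to\bar y$.

The elements $H(x_k,y_k)-\varrho_k$ and $G(x_k,y_k)-\varrho_k$ are complementary. Hence, for large $k$,

$$y_k=\bar S\big(\Delta(x_k,y_k)-(\varrho_k,\varrho_k)\big),\qquad y(x_k)=\bar S\big(\Delta(x_k,y(x_k))\big).$$

The map $\bar S$ is Lipschitz, and $\Delta_y'(\bar x,\bar y)=0$. Subtraction therefore gives $\|y_k-y(x_k)\|=o(\|y_k-y(x_k)\|)$, a contradiction.

Use the parameter $q=(x,1)$, whose last coordinate serves as the scale. By Lemma 2.2 and Theorem 3.1, some circuit $F$ satisfies

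$$F\big((x,1),y\big)=\big(y-P_Y(y),\ \varrho(x,P_Y(y))\big)\quad\text{for all }x\in X,\ y\in J.$$

By (6.2), Assumption 1 holds on $\mathcal D=X\times\{1\}$ for large $s$. Theorem 4.3 and Proposition 5.2 complete the proof. $\square$

**Theorem 6.2** *Suppose that $X$ is compact and that, for each $x\in X$, the complementarity constraint in (1.1) has exactly one solution $y(x)$, which is strongly regular.*

*(a) There are an integer $N$, a smooth family of linear maps $A(x):R^{3N}\to J$, and a continuously differentiable map $\hat G:R^l\times R^{3N}\to R^{3N}$ with*

$$\langle k,\hat G_u'(x,u)k\rangle\ge\|k\|^2/(2\kappa_0)\quad\text{for all }x,u,k,$$

*such that the unique solution $u(x)$ of $\mathcal L^N\ni u\perp\hat G(x,u)\in\mathcal L^N$ satisfies $y(x)=A(x)u(x)$ on $X$. Consequently, (1.1) and the MPSOCCC*

$$\begin{array}{ll}\min&f(x,A(x)u)\\ \text{s.t.}&x\in X,\\ &\mathcal L^N\ni u\perp\hat G(x,u)\in\mathcal L^N\end{array}\tag{6.3}$$

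*have the same implicit objective $x\mapsto f(x,y(x))$ on $X$, and their local and global minimizers correspond.*

*(b) If $H$ and $G$ are polynomial, then $A(x)$ can be taken constant and $\hat G(x,u)=\hat Mu+\hat Bx+\hat b$, with $\hat M$ as in (1.3).*

**Proof:** (a) Fix $\bar x\in X$ and $\bar y=y(\bar x)$. Choose a small box centered at $\bar y$, and then a small closed ball $\mathcal P$ centered at $\bar p$. For $p\in\mathcal P$, the point $\bar S(p)$ is the only solution of (6.1) in that box, and it is strongly regular. Lemma 6.1, applied to (6.1) with parameter $p$, gives

$$\bar S(p)=A\hat S(\hat Bp+\hat b)\quad\text{for }p\in\mathcal P.$$

Choose $\varepsilon>0$ with $\varepsilon\|A\|\|\hat B\|\le1/(2\kappa_0)$. Since $\Delta_y'(\bar x,\bar y)=0$, there is a continuously differentiable map $\tilde\Delta$ that agrees with $\Delta$ near $(\bar x,\bar y)$ and satisfies $\|\tilde\Delta_y'\|\le\varepsilon$ everywhere. To obtain it, compose each argument of $\Delta$ with a smooth nonexpansive map into a small ball that is the identity near the center. Define

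$$\hat G_{\bar x}(x,u)=\hat Mu+\hat B\tilde\Delta(x,Au)+\hat b.$$

This map satisfies the stated monotonicity bound. Its complementarity problem therefore has a unique solution $u_{\bar x}(x)$, which is continuous in $x$.

Substitution shows that $u_{\bar x}(\bar x)=\hat S(\hat B\bar p+\hat b)$, so $Au_{\bar x}(\bar x)=\bar y$. For $x$ near $\bar x$, put $y=Au_{\bar x}(x)$ and $p=\tilde\Delta(x,y)$. Then $p=\Delta(x,y)\in\mathcal P$ and $u_{\bar x}(x)=\hat S(\hat Bp+\hat b)$. Thus $y=\bar S(\Delta(x,y))$, which says that $y$ solves the original complementarity constraint. By uniqueness, $y(x)=Au_{\bar x}(x)$ for $x\in X$ near $\bar x$. In particular, $y(\cdot)$ is continuous on $X$.

Cover $X$ by finitely many such neighborhoods, with centers $x_i$ and output maps $A_i$. Let $\{\psi_i\}$ be a subordinate smooth partition of unity on $X$. Take $\hat G$ to be the product of the maps $\hat G_{x_i}$, and set

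$$A(x)(u_i)_i=\sum_i\psi_i(x)A_iu_i.$$

Then $y(x)=A(x)u(x)$ on $X$. The feasible sets of (1.1) and (6.3) are graphs of continuous maps over $X$, so their minimizers correspond.

(b) By (a), the set $y(X)$ is bounded. Apply Lemma 6.1 with a box that contains it. $\square$

Problem (6.3) satisfies the positive definiteness assumption of [18] everywhere, even if (1.1) satisfies it nowhere. Lower-level equations are also covered, by using half-line factors on which $H$ is the constant one. The theorem therefore applies to bilevel programs over a compact set whose convex conic lower level is described by a KKT system with continuously differentiable data and a unique, strongly regular solution.

## 7 Conclusion

Every strongly monotone linear complementarity problem over a symmetric cone has an exact representation of polynomial size by a strongly convex quadratic program over three-dimensional second-order cones. For MPSCCCs with a compact upper-level set and a unique, strongly regular lower-level solution, the same implicit objectives already arise from strongly monotone MPSOCCCs. In this class, neither cones of higher rank nor the weakening of positive definiteness to strong regularity produces new optimization problems.

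These are representation results. The polynomial in Theorem 5.3 has large degree, we have not analyzed bit complexity, and Theorem 6.2 carries no size bound. Stationarity notions defined through the implicit objective on $X$ are preserved, but we make no such claim for multiplier conditions that depend on the formulation. We do not know whether problems that are merely monotone admit a comparable reduction.
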